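# Optimal remainders for the error series of physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chantada et al. (2024) expand the error of a physics-informed neural network (PINN) for a first-order ODE in a series. For the Riccati equation, they enclose the error using the terms of order at most $J$ and a remainder $Rx^{J+1}/(1-x)$. Here $R$ measures the residual and $x<1$ is a computable constant. We determine how far this can be improved. The smallest remainder obtainable from the same numbers is

$$\frac{R\,(4x)^{J+1}}{(J+1)^{J+1}(J+2)^{J+2}},$$

up to a factor that is bounded independently of $J$ and tends to one as $x\to0$. For every $J$ we construct a matching pair of equations that these numbers cannot distinguish. The gain is lost when the square is replaced by any higher power, where we prove that a geometric remainder is unavoidable.

## 1 Introduction

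A PINN approximates the solution of a differential equation by minimizing its residual (Lagaris et al., 1998; Raissi et al., 2019). To certify a trained network, one has to turn that residual into a bound on the error.

For nonlinear ODEs, the available approaches include: i) stability estimates driven by the size of the residual (Hillebrecht and Unger, 2022; Huseynov et al., 2026; Mukherjee et al., 2026), ii) invariant regions and verified sub- and supersolutions (Finster and Smoller, 2008; Tanaka and Yatabe, 2026), and iii) series expansions (Liu et al., 2023; Chantada et al., 2024). Our starting point is the last of these works. Once the truncation orders are fixed, its bounds at time $t$ use only the values $\eta_0(t),\dots,\eta_J(t)$ of the first terms of an error series and a few size parameters. To our knowledge, neither a faster-than-geometric remainder from these data nor a lower bound has been established.

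In this work we find the optimal remainder for the Riccati equation at every order. It decays like $(4x/J^2)^J$. We also show that fixing the signs of the coefficients preserves the factor $J^{-2J}$, that a linear program achieves this factor, and that higher powers allow only geometric decay.

Several tools come from earlier work. The formulation is that of optimal recovery (Micchelli and Rivlin, 1977). The upper bound treats the equation as a string with signed coefficients (compare Eckhardt and Kostenko, 2016) and uses the compound-matrix and convexity arguments of Weyl (1949). It rests on an estimate for products of eigenvalues, in the spirit of Krein's (1955) estimates for single eigenvalues. The extremal pair uses the triangular arrays of Givental (1997), whose positive solutions were studied by Rietsch (2006). Their relations are a form of the rhombus rules of Rutishauser (1954), and their link with nilpotent matrices is known. We add a boundary condition and a maximum principle that make the array extremal for our problem.

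## 2 Methodology

All data are real and smooth. Fix $t>t_0$ and put $\tau=t-t_0$. Let $v$ be a network approximating the solution of

$$u'+f(u,s)=0,\qquad u(t_0)=u_0,\qquad s\in[t_0,t].$$

Its residual is $r=v'+f(v,s)$ and its error is $\eta=u-v$. The error is the value at $\lambda=1$ of the solution of

$$\eta'+f(v+\eta,s)-f(v,s)+\lambda r=0,\qquad \eta(t_0;\lambda)=\lambda[u_0-v(t_0)].\tag{1}$$

Substituting $\eta(s;\lambda)=\sum_{j\ge0}\eta_j(s)\lambda^{j+1}$ gives exactly the terms $\eta_j$ of Chantada et al. (2024).

### 2.1 An optimal bound for the Riccati equation

Take $f=C(s)u^2+B(s)u+A(s)$, and define

$$F_1=2Cv+B,\qquad q(s)=\int_{t_0}^sF_1,\qquad q_\downarrow(s)=\int_{t_0}^s\min\{0,F_1\}.$$

For $R,K>0$, let $\mathcal P$ be the class of problems $(A,B,C,u_0,v)$ whose solution exists on $[t_0,t]$ and which satisfy

$$|u_0-v(t_0)|+\int_{t_0}^t|r|e^{q_\downarrow}\le R,\qquad \max_{[t_0,t]}|C|e^{-q_\downarrow}\le K.\tag{2}$$

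The left-hand sides are the constants of Chantada et al. when $v(t_0)=u_0$. Otherwise the first lies between their $R$ and twice their $R$. Put $x=RK\tau$.

The *optimal remainder* $E_J$ is the infimum of the numbers $E$ for which some function $\Psi$ satisfies

$$\left|e^{q_\downarrow(t)}\eta(t)-\Psi\big(e^{q_\downarrow(t)}\eta_0(t),\dots,e^{q_\downarrow(t)}\eta_J(t)\big)\right|\le E\tag{3}$$

throughout $\mathcal P$. The function $\Psi$ may depend on $R,K,\tau$, and we call its arguments the *data*. The best choice is the midpoint of the range of values consistent with the data. Thus $2E_J$ is the supremum of the difference in $e^{q_\downarrow(t)}\eta(t)$ between two problems with equal data.

Chantada et al. take $\Psi$ to be the sum of its arguments. Their estimate gives $E_J\le Rx^{J+1}/(1-x)$ for $x<1$.

**Theorem 1.** *Let $J\ge0$ and*

$$\Lambda_J=\frac{R\,(4x)^{J+1}}{(J+1)^{J+1}(J+2)^{J+2}}.$$

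*If $x<1$, then*

$$e^{-2x}\Lambda_J\le E_J\le\frac{e^{x/(J+1)}}{(1-x)^2}\,\Lambda_J.\tag{4}$$

*Moreover, for any prescribed $v$ there are two problems in $\mathcal P$ with equal data whose errors at $t$ differ by at least $2e^{-2x}\Lambda_J$. Both have $u_0=v(t_0)$ and $q_\downarrow\equiv0$, and they share the functions $q$, $|r|$ and $|C|$.*

*If $x>1$, then $E_J=\infty$.*

The lower bound therefore persists if $\Psi$ is also given the network, its loss, and the functions $q$, $|r|$, $|C|$. It does not restrict methods that read the signed residual and coefficients at all times, such as validated integration. The upper bound is proved in Appendix B and the other claims in Appendix C.

#### 2.1.1 Coefficients of fixed sign

The extremal problems have oscillating coefficients, but oscillation is not responsible for the factor $J^{-2J}$.

**Proposition 2.** *Let $x<1$. On the subclass of $\mathcal P$ with $C\ge0$, $r\ge0$, $q\equiv0$ and $u_0=v(t_0)$, the optimal remainder is at least*

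$$\frac12Rx^{J+1}\left(\sin\frac{\pi}{2J+3}\right)^{2J+3}.$$

These restrictions can thus lower the constant $4$ in $(4x/J^2)^J$ at most to $\pi^2/4$. The proof is in Appendix C.

#### 2.1.2 A computable bound

The midpoint rule is not explicit. A simple rule comes within a factor $e^{2J+o(J)}$ of it. Let $S(\lambda)=e^{q_\downarrow(t)}\sum_{j\le J}\eta_j(t)\lambda^j$ and $Y_k=x^k/(k!)^2$. Maximize $\hat y(1)$ over real polynomials $\hat y,\hat p$ of degree at most $J$, subject to

$$|\hat y_k|\le Y_k,\qquad|\hat p_k|\le RY_k,\qquad\hat p=\hat yS+O(\lambda^{J+1}).\tag{5}$$

This is a linear program in the coefficients $\hat y_k,\hat p_k$.

**Proposition 3.** *If $x<1$, the maximum is positive and at least $1-x-\sum_{k>J}Y_k$. Any maximizer satisfies*

$$\left|e^{q_\downarrow(t)}\eta(t)-\frac{\hat p(1)}{\hat y(1)}\right|\le\frac{2R}{(1-x)\hat y(1)}\sum_{k>J}\frac{(4x)^k}{(k!)^2}.$$

The proof is in Appendix A.

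### 2.2 A lower bound for higher powers

Chantada et al. leave an exact bound for general nonlinearities to future work. No such bound based on these data can have a faster-than-geometric remainder in general.

For an integer $d\ge3$, consider $f=-Ku^d+A(s)$ with $v\equiv0$, so that $r=A$ and $f_u(v,s)\equiv0$. Let $E_J^{(d)}$ be defined by Eq. (3), with $q_\downarrow\equiv0$, over all $A$ and $u_0$ with $|u_0|+\int_{t_0}^t|r|\le R$.

**Theorem 4.** *Suppose that $x=(d-1)KR^{d-1}\tau<1$. There is $\gamma=\gamma(d,x)>0$ such that, for all $J\ge0$,*

$$R\gamma^{J+1}\le E_J^{(d)}\le\frac{Rx^{(J+1)/(d-1)}}{1-x}.$$

The proof is in Appendix D.

## 3 Results

We now evaluate Theorem 1 at low orders. As $x\to0$, the ratio of the optimal remainder to the geometric one tends to $\Lambda_J/(Rx^{J+1})$:

| $J$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Ratio | $1$ | $4/27$ | $1/108$ | $1/3125$ | $7.0\times10^{-6}$ | $1.1\times10^{-7}$ |

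The earlier bound is asymptotically optimal at $J=0$ and at no other order.

For a moderate value of $x$, take $x=1/2$ and ask for a remainder of $10^{-8}R$. The geometric bound requires $J=27$. Equation (4) gives $E_5<7.3\times10^{-9}R$ and $E_4>8\times10^{-8}R$, so the least sufficient order is exactly $J=5$. For fixed $x<1$ and a tolerance $\varepsilon R$ with $\varepsilon\to0$, the least order is asymptotic to $\ln(1/\varepsilon)/[2\ln\ln(1/\varepsilon)]$.

The extremal pair for $J=1$ is easy to describe in the limit of short pulses. A pulse in the residual creates an error $2R/3$. The quadratic term then acts over the whole interval. Finally, a pulse in $F_1$ halves the error and a second residual pulse subtracts $R/3$. This gives

$$\eta(t;\lambda)=\frac{\lambda R/3}{1-2\lambda x/3}-\frac{\lambda R}{3}=\frac29Rx\lambda^2+\frac4{27}Rx^2\lambda^3+\cdots.$$

Reversing the residual replaces $\lambda$ by $-\lambda$. It preserves $\eta_0(t)$ and $\eta_1(t)$ and changes $\eta_2(t)$ from $\Lambda_1$ to $-\Lambda_1$.

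## 4 Conclusions and future work

We determined how much the first terms of the error series reveal about the error of a PINN for the Riccati equation. The upper and lower bounds agree at every order, including the leading constant for small residuals. For higher powers, the best remainder is geometric. We have not determined the optimal constant when $C$ has a fixed sign, or the optimal ratio in Theorem 4. An efficient rule attaining Eq. (4), and its sensitivity to quadrature errors in the data, also remain to be studied.

## Appendix A. Reducing to tridiagonal determinants

### A.1 The linear system

Assume $x<1$. Put $\delta=u_0-v(t_0)$, $m=-re^{q_\downarrow}$, $\ell=-Ce^{-q_\downarrow}$ and $\kappa=\max\{0,F_1\}$. By Eq. (1), $w=e^{q_\downarrow}\eta(\cdot\,;\lambda)$ solves

$$w'=\lambda m-\kappa w+\ell w^2,\qquad w(t_0)=\lambda\delta.$$

Hence $w=p/y$ as long as $y\ne0$, where

$$p'=\lambda my-\kappa p,\qquad y'=-\ell p,\qquad (y,p)(t_0)=(1,\lambda\delta).\tag{6}$$

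Write $y=\sum y_k\lambda^k$, $p=\sum p_k\lambda^{k+1}$ and $\mu(s)=|\delta|+\int_{t_0}^s|m|$. Since $\kappa\ge0$, induction gives

$$|y_k(s)|\le\frac{\mu(s)^k[K(s-t_0)]^k}{(k!)^2},\qquad|p_k(s)|\le\frac{\mu(s)^{k+1}[K(s-t_0)]^k}{k!\,(k+1)!}.\tag{7}$$

From now on $y(\lambda)$ and $p(\lambda)$ denote the values at time $t$. They are entire functions of order at most $1/2$.

For $\lambda=1$ we have $|w(s)|\le R+K\int_{t_0}^sw^2$, and so $|w(s)|\le R/[1-RK(s-t_0)]$. In particular, Eq. (2) alone implies that the solution exists. Using $y=\exp(-\int\ell w)$ and Eq. (7), we get

$$1-x\le y(1)\le\sum_{k\ge0}Y_k<e^x.\tag{8}$$

*Proof of Proposition 3.* A small positive constant $\hat y$ is feasible in Eq. (5). So are the truncations of $y$ and $p/\lambda$ to degree $J$. Together with Eq. (8), this proves the claims about the maximum.

For any feasible pair, $(p/\lambda)\hat y-\hat py=O(\lambda^{J+1})$. Its $k$th coefficient has modulus at most

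$$2R\sum_{i=0}^kY_iY_{k-i}=2R\binom{2k}{k}Y_k\le\frac{2R(4x)^k}{(k!)^2}.$$

Set $\lambda=1$ and divide by $y(1)\hat y(1)$. ∎

For two problems, the second marked by tildes, define

$$W=p\tilde y-\tilde py=y\tilde y\,(w-\tilde w),\qquad n=J+2.\tag{9}$$

Since $y(0)=\tilde y(0)=1$, the data agree if and only if $W=O(\lambda^n)$.

### A.2 Chains

A *chain* of length $L$ consists of real entries $h_1,\dots,h_L$ and couplings $c_1,\dots,c_{L-1}\in(0,1]$. We call an entry odd or even according to its position. The matrix of the chain is symmetric and tridiagonal, with diagonal $\lambda h_1,h_2,\lambda h_3,h_4,\dots$ and off-diagonal entries $\sqrt{c_i}$. Denote the diagonal entries by $\bar h_i$. The leading principal minors satisfy

$$\Delta_i=\bar h_i\Delta_{i-1}-c_{i-1}\Delta_{i-2},\qquad\Delta_0=1,\quad\Delta_{-1}=0,\tag{10}$$

where $c_0=1$. We use three facts about chains.

**Scaling.** If $L$ is odd, each term of the determinant contains one more odd entry than even entries. Multiplying the odd entries by $\alpha$ and the even entries by $\beta$ therefore multiplies the coefficient of $\lambda^k$ by $\alpha^k\beta^{k-1}$.

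**Realization.** Call a chain *admissible* if $c_i=1$ for odd $i$. Starting from $(y,p)=(1,0)$, perform the steps

$$p\leftarrow c_{i-1}p+\lambda h_iy\quad(i\text{ odd}),\qquad y\leftarrow y-h_ip\quad(i\text{ even}).\tag{11}$$

For an admissible chain, Eq. (10) shows that step $2k$ produces $y=(-1)^k\Delta_{2k}$ and step $2k+1$ produces $p=(-1)^k\Delta_{2k+1}$.

Suppose that $\sum_{\rm odd}|h_i|\le R$ and $\sum_{\rm even}|h_i|<K\tau$. Then Eq. (11) is the exact flow of Eq. (6) for smooth bumps on consecutive disjoint intervals. An odd step uses a nonnegative bump of $\kappa$ with integral $-\ln c_{i-1}$, followed by a one-signed bump of $m$ with integral $h_i$. An even step uses a bump of $\ell$ with integral $h_i$. The strict inequality leaves room to keep $|\ell|\le K$.

Given any $v$, set

$$C=-\ell,\qquad B=\kappa-2Cv,\qquad A=-m-v'-Cv^2-Bv,\qquad u_0=v(t_0).$$

This problem lies in $\mathcal P$ and has $F_1=\kappa$, $q_\downarrow\equiv0$ and $r=-m$.

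**Gluing.** For two admissible chains of length $L$, we have $W=\pm(\Delta_L\tilde\Delta_{L-1}-\Delta_{L-1}\tilde\Delta_L)$. Up to sign, this is the determinant of the chain with entries and couplings

$$(h_1,\dots,h_{L-1},\,h_L-\tilde h_L,\,-\tilde h_{L-1},\dots,-\tilde h_1),\qquad(c_1,\dots,c_{L-1},\tilde c_{L-1},\dots,\tilde c_1).\tag{12}$$

To check this, apply Eq. (10) to $\Delta_L$ and $\tilde\Delta_L$, and compare with the expansion of the glued determinant along its middle row.

## Appendix B. Obtaining the upper bound

For an entire function $g$ and $\rho>0$, let

$$\mathcal M_\rho(g)=\exp\left(\frac1{2\pi}\int_0^{2\pi}\ln|g(\rho e^{i\theta})|\,d\theta\right).$$

Put $D_1=2R$ and

$$D_k=\left(\frac{2R}{k}\right)^k\left(\frac{2K\tau}{k-1}\right)^{k-1}\quad(k\ge2),$$

so that $D_n=2\Lambda_J$.

**Lemma 5.** *If a chain of odd length has $\sum_{\rm odd}|h_i|\le2R$ and $\sum_{\rm even}|h_i|\le2K\tau$, its determinant $g$ satisfies*

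$$\mathcal M_\rho(g)\le\max_{k\ge1}D_k\rho^k\qquad\text{for all }\rho>0.\tag{13}$$

*Proof.* Property (13) passes to locally uniform limits. This is clear if the limit vanishes identically or has no zero on the circle. The remaining radii follow by continuity in $\rho$, using Jensen's formula. We may thus assume that all $h_i\ne0$.

Let the length be $2N+1$. Let $Q$ be the $N\times(N+1)$ block of the matrix with even rows and odd columns, and put

$$G=\operatorname{diag}(|h_{\rm even}|)^{-1/2}\,Q\,\operatorname{diag}(|h_{\rm odd}|)^{-1/2},\qquad\Pi=\prod_i|h_i|.$$

Eliminating the even positions gives $g=\pm\Pi\det(\lambda-H)$. Here $H=\Sigma G^{T}\Sigma'G$, where $\Sigma,\Sigma'$ are diagonal matrices of signs.

Let $k$ be the number of eigenvalues of $H$ with modulus at most $\rho$. Since $H$ is singular, $k\ge1$. The product of the other $j=N+1-k$ eigenvalues is an eigenvalue of the exterior power $\wedge^jH$. Jensen's formula therefore gives

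$$\mathcal M_\rho(g)\le\rho^k\,\big\|\sqrt\Pi\,\wedge^jG\big\|^2,\tag{14}$$

where the norm is the Euclidean operator norm.

Index the entries of $\wedge^jG$ by the deleted positions: a set $S$ of $k$ odd positions and a set $T$ of $k-1$ even positions. The corresponding minor of $Q$ vanishes unless the remaining positions split into adjacent pairs. This happens exactly when $S$ and $T$ alternate, beginning and ending with an element of $S$. We then write $S\sim T$. The pairing is unique, so the minor has modulus at most one.

With $h_S=\prod_{i\in S}|h_i|$, the entries of $\sqrt\Pi\wedge^jG$ are thus bounded in modulus by $\sqrt{h_Sh_T}\,\mathbf 1_{S\sim T}$.

For fixed $S$, a set $T\sim S$ picks one position from each of $k-1$ disjoint gaps. So $\sum_{T\sim S}h_T$ is a product of $k-1$ numbers whose sum is at most $2K\tau$. The arithmetic–geometric mean inequality, and the same argument for fixed $T$, give

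$$\sum_{T\sim S}h_T\le\left(\frac{2K\tau}{k-1}\right)^{k-1},\qquad\sum_{S\sim T}h_S\le\left(\frac{2R}{k}\right)^k.$$

The first bound is read as $1$ when $k=1$. For unit vectors $\xi,\zeta$, Cauchy–Schwarz now yields

$$\sum_{S\sim T}\sqrt{h_Sh_T}\,|\xi_S||\zeta_T|\le\Big(\sum_{S\sim T}h_T|\xi_S|^2\Big)^{1/2}\Big(\sum_{S\sim T}h_S|\zeta_T|^2\Big)^{1/2}\le\sqrt{D_k}.$$

Substitution in Eq. (14) proves the lemma. ∎

*Proof of the upper bound in Eq. (4).* Take two problems in $\mathcal P$ with equal data, and divide $[t_0,t]$ into equal intervals $I_k$. To each problem associate the admissible chain

$$h_{2k-1}=\int_{I_k}m,\qquad h_{2k}=\int_{I_k}\ell,\qquad c_{2k}=\exp\Big(-\int_{I_k}\kappa\Big),$$

with $\delta$ added to $h_1$. Then Eq. (11) is a consistent one-step scheme for the linear system (6), whose coefficients are continuous. It converges locally uniformly in $\lambda$ as the mesh tends to zero. The glued chains (12) satisfy the hypotheses of Lemma 5, so $W$ satisfies Eq. (13).

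We may assume $W\not\equiv0$. Since its order is less than one, Hadamard's factorization theorem gives

$$W=\omega\lambda^{n'}\prod_{i\ge1}(1-\nu_i\lambda),\qquad n'\ge n,\qquad|\nu_1|\ge|\nu_2|\ge\cdots,$$

where the $\nu_i$ are nonzero and the product may be finite or empty.

The ratios

$$\beta_k=\frac{D_{k+1}}{D_k}=4x\,\frac{(k-1)^{k-1}}{(k+1)^{k+1}}$$

decrease with $k$, where $0^0=1$. Hence, for $\rho=1/\beta_{n'+j}$, the maximum in Eq. (13) is attained at $k=n'+j$. Jensen's formula gives $\mathcal M_\rho(W)\ge|\omega\nu_1\cdots\nu_j|\rho^{n'+j}$, and so

$$|\omega\nu_1\cdots\nu_j|\le D_{n'+j}\qquad(j\ge0).\tag{15}$$

Put $z_0=\ln(|\omega|/D_{n'})$ and $z_i=\ln(|\nu_i|/\beta_{n'+i-1})$. By Eq. (15), all partial sums $z_0+\dots+z_j$ are nonpositive. The weights $\theta_0=1$ and $\theta_i=|\nu_i|/(1+|\nu_i|)$ are positive and nonincreasing. Summation by parts gives $\sum_{i\le j}\theta_iz_i\le0$.

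Convexity of $z\mapsto\ln(1+e^z)$ gives

$$\ln(1+|\nu_i|)-\ln(1+\beta_{n'+i-1})\le\theta_iz_i\qquad(i\ge1).$$

Summing these inequalities and adding $z_0$, we obtain

$$|W(1)|\le|\omega|\prod_i(1+|\nu_i|)\le D_{n'}\prod_{k\ge n'}(1+\beta_k)\le D_n\prod_{k\ge n}(1+\beta_k).$$

For $k\ge2$,

$$\beta_k=\frac{4x}{k^2-1}\left(\frac{k-1}{k+1}\right)^k\le\frac{4x}{e^2(k^2-1)}\le\frac{x}{k(k-1)}.$$

Therefore $|W(1)|\le2\Lambda_Je^{x/(J+1)}$. Equations (8) and (9) complete the proof. ∎

## Appendix C. Obtaining the lower bounds

The proof of Lemma 5 indicates what an extremal chain should look like. Its odd entries should have equal moduli, as should its even entries, and its determinant should be a monomial. We first construct couplings that make this possible.

### C.1 A triangular array

**Lemma 6.** *For every $N\ge1$ there are numbers $a_{ij},b_{ij}\in(0,1]$, indexed by $i,j\ge0$ with $i+j\le N-1$, such that $a_{ij}=b_{ji}$ and*

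$$a_{i-1,j}+b_{ij}=a_{ij}+b_{i,j-1}\qquad(i+j\le N-1),\tag{16}$$

$$a_{ij}b_{ij}=a_{i,j+1}b_{i+1,j}\qquad(i+j\le N-2),\tag{17}$$

$$b_{ij}=1\qquad(i+j=N-1,\ i\le j).\tag{18}$$

*Terms with a negative index are zero.*

*Proof.* Consider positive arrays $z_{ij}$ indexed by $0\le i\le j$ with $i+j\le N$, and fix $z_{ii}=1$. For $i<j$ define

$$\Phi(z)_{ij}=\begin{cases}\left(\dfrac{z_{i+1,j}+z_{i,j-1}}{z_{i-1,j}^{-1}+z_{i,j+1}^{-1}}\right)^{1/2},&i+j<N,\\[3mm]z_{i,j-1},&i+j=N,\end{cases}$$

where $z_{-1,j}^{-1}=0$. This map is continuous and order preserving.

The array $z^{(\sigma)}_{ij}=\sigma^{j-i}\,i!/j!$ is left unchanged by $\Phi$ where $i+j<N$. Where $i+j=N$, it is multiplied by $j/\sigma$. Hence

$$z^{(1)}\le\Phi(z^{(1)})\le\Phi(z^{(N)})\le z^{(N)}.$$

The iterates starting from $z^{(1)}$ therefore increase to a positive fixed point $z$.

Extend it by $z_{ji}=1/z_{ij}$, and set

$$a_{ij}=z_{i+1,j}/z_{ij},\qquad b_{ij}=z_{ij}/z_{i,j+1}.$$

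The symmetry and Eq. (17) are immediate. The fixed-point equations give Eq. (18), and Eq. (16) for $i<j$. The cases $i\ge j$ of Eq. (16) follow from the symmetry.

It remains to show that all $a_{ij}\le1$. Suppose the maximum exceeds one, and choose a maximizing pair $(i,j)$ with $i$ minimal. Then $a_{i-1,j}<a_{ij}$, so Eq. (16) gives $b_{ij}>b_{i,j-1}$. Equation (17) at $(i,j-1)$ gives $b_{i,j-1}\ge b_{i+1,j-1}$, which also holds trivially if $j=0$. Thus

$$b_{ij}>b_{i+1,j-1}.\tag{19}$$

If $i+j\le N-2$, Eq. (17) gives $b_{i+1,j}\ge b_{ij}>b_{i+1,j-1}$. Equation (16) at $(i+1,j)$ then gives $a_{i+1,j}>a_{ij}$, which is impossible.

If $i+j=N-1$, then $i<j$, because otherwise $a_{ij}=b_{ji}=1$. So $b_{ij}=1$. If $j\ge i+2$, then $b_{i+1,j-1}=1$. If $j=i+1$, then $b_{i+1,j-1}=a_{ij}>1$. Both cases contradict Eq. (19). ∎

**Lemma 7.** *Put $a_i=a_{i,N-1-i}$ and $b_i=b_{i,N-1-i}$. The chain of length $2N+1$ with entries $1,1,-1,-1,1,1,\dots$ and couplings $b_0,a_0,b_1,a_1,\dots,b_{N-1},a_{N-1}$ has determinant $\pm\lambda^{N+1}$.*

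*Proof.* The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries.

For $1\le k\le N$, define a $(k+1)\times k$ matrix $U_k$ and a $k\times(k+1)$ matrix $V_k$. Their nonzero entries, for $0\le i<k$, are

$$(U_k)_{ii}=b_{i,k-1-i},\qquad(U_k)_{i+1,i}=-a_{i,k-1-i},\qquad(V_k)_{ii}=(V_k)_{i,i+1}=1.$$

Put $H_k=U_kV_k$, and let $H_0$ be the $1\times1$ zero matrix. With $j=k-1-i$, we have:

| Matrix | Diagonal entry $i$ | Product of entries $(i,i+1)$ and $(i+1,i)$ |
|---|---|---|
| $V_kU_k$ | $b_{ij}-a_{ij}$ | $-a_{ij}b_{i+1,j-1}$ |
| $H_{k-1}$ | $b_{i,j-1}-a_{i-1,j}$ | $-a_{i,j-1}b_{i,j-1}$ |

The two rows agree by Eqs. (16) and (17). Hence

$$\det(\lambda-H_k)=\lambda\det(\lambda-V_kU_k)=\lambda\det(\lambda-H_{k-1}),$$

and $\det(\lambda-H_N)=\lambda^{N+1}$.

Now eliminate the even positions of the chain, and multiply row $i$ of the resulting matrix by $(-1)^i$, for $0\le i\le N$. The diagonal becomes $\lambda-b_i+a_{i-1}$, where $a_{-1}=b_N=0$. The off-diagonal products become $-a_ib_i$. These agree with those of $\lambda-H_N$. ∎

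### C.2 The extremal pair

Take $N=J+1=n-1$. Denote the entries of the chain in Lemma 7 by $\sigma_i$ and its couplings by $c_i$. The couplings form a palindrome because $a_{ij}=b_{ji}$. By Eq. (18), $c_i=1$ for odd $i\le n-1$. The signs satisfy $\sigma_{2n-i}=(-1)^{n+i}\sigma_i$.

Fix $0<K'<K$. Define an admissible chain of length $n$ with couplings $c_1,\dots,c_{n-1}$ and entries

$$h_i=\sigma_i\frac{2R}{n}\quad(i\text{ odd}),\qquad h_i=\sigma_i\frac{2K'\tau}{n-1}\quad(i\text{ even}),$$

except that the last entry $h_n$ is halved. For either parity of $n$,

$$\sum_{\rm odd}|h_i|=R,\qquad\sum_{\rm even}|h_i|=K'\tau.$$

The second chain has the same couplings and entries $\tilde h_i=(-1)^{n+i+1}h_i$.

Realize the first chain as in Appendix A.2. The second is then realized by reversing the sign of $\ell$ if $n$ is even, and that of $m$ if $n$ is odd. The two problems share $v$, $q$, $|r|$ and $|C|$.

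Their glued chain (12) is the chain of Lemma 7, with odd entries scaled by $2R/n$ and even entries by $2K'\tau/(n-1)$. Therefore

$$W(\lambda)=\pm2\Lambda_J\,(K'/K)^{J+1}\lambda^n,$$

and the data agree. By Eqs. (8) and (9), the errors differ by at least

$$2\Lambda_J\,(K'/K)^{J+1}\Big(\sum_kY_k\Big)^{-2}.$$

This exceeds $2e^{-2x}\Lambda_J$ when $K'$ is close to $K$, which completes the case $x<1$ of Theorem 1.

Now let $x>1$. Choose $\epsilon\in(0,1/3)$ with $\epsilon^2x\le1/2$ and $(1-3\epsilon)(1-\epsilon)x>1$. Run the construction above on an interval of length $\epsilon\tau$, with $\epsilon R$ in place of $R$. It produces two distinct errors of modulus at most $2\epsilon R$.

Append to both problems a bump of $m$ with integral $(1-\epsilon)R$. After relabeling, the errors satisfy $w>\tilde w\ge(1-3\epsilon)R$. Then append a nonnegative bump of $\ell$ with integral $h<1/w$. There is room for it because $1/w<(1-\epsilon)K\tau$.

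These common steps preserve equality of the data. As $h\uparrow1/w$, the final error $w/(1-hw)$ diverges, while $\tilde w/(1-h\tilde w)$ stays bounded. Hence $E_J=\infty$. ∎

### C.3 A pair with coefficients of fixed sign

Let $L=2n-1=2J+3$. Consider the chain with unit couplings and entries

$$\tfrac12,\ \cos\frac\pi L,\ \cos\frac{2\pi}L,\ \dots,\ \cos\frac{(L-1)\pi}L.\tag{20}$$

These entries are suggested by the element values of the classical Butterworth filter. We show that the determinant is a monomial, using the trace argument of Chambers (1965).

For $z\in\mathbb C$, put

$$T(a)=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad F(\theta)=\operatorname{tr}\prod_{k=0}^{2L-1}T\big(z\cos(\theta+k\pi/L)\big),$$

with later factors on the left. The function $F$ is a trigonometric polynomial of degree at most $2L$ and has period $\pi/L$. Reading off its extreme coefficients gives

$$F(\theta)=F_0-2(z/2)^{2L}\cos2L\theta.$$

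At $\theta=\pi/2$, cyclicity of the trace and the identity $T(a)T(0)T(-a)=-T(0)$ give $F=\operatorname{tr}T(0)^2=-2$, because $L$ is odd. Thus $F(0)=-2-4(z/2)^{2L}$.

Let $\psi_{k+1}=z\cos(k\pi/L)\psi_k-\psi_{k-1}$, with $\psi_0=1$ and $\psi_1=z/2$. This sequence is even in $k$. By Eq. (10) and scaling, $\psi_L=\Delta_L(z^2)/z$ for $z\ne0$, where $\Delta_L$ is the determinant of the chain (20).

If $\psi_L=0$, the sequence is also odd about $L$, so $\psi_{k+2L}=-\psi_k$. This forces $F(0)=-2$, and hence $z=0$. So $\Delta_L$ has no nonzero root. Since $\prod_{k=1}^{L-1}|\cos(k\pi/L)|=2^{1-L}$, we conclude that $\Delta_L=\pm2^{-L}\lambda^n$.

The first $n$ entries in (20) are positive and the rest are negative. It is therefore the gluing of two chains with nonnegative entries: its first $n$ entries, and

$$\big(\cos(\pi/L),\dots,\cos((n-1)\pi/L),\,0\big).$$

In each chain, the sum of the odd entries and the sum of the even entries are at most $1/[2\sin(\pi/L)]$. This follows by telescoping $2\sin\theta\cos k\theta=\sin(k+1)\theta-\sin(k-1)\theta$.

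Scale the odd entries by $2R\sin(\pi/L)$ and the even entries by $2K'\tau\sin(\pi/L)$. The realized problems have $m,\ell\ge0$ and $\kappa=0$, so $0<y(1),\tilde y(1)\le1$. Their data agree, and their errors differ by at least

$$R\,(RK'\tau)^{J+1}\sin^L(\pi/L).$$

Reversing both $m$ and $\ell$ reverses $w$ and gives $r,C\ge0$. Letting $K'\uparrow K$ proves Proposition 2. ∎

## Appendix D. Obtaining the bounds for higher powers

After rescaling we may take $R=1$ and $s\in[0,1]$. Equation (1) becomes

$$w'=\frac{x}{d-1}w^d+\lambda m,\qquad w(0)=\lambda\delta,\qquad|\delta|+\int_0^1|m|\le1.$$

Its series is majorized coefficientwise by that of $\lambda(1-x\lambda^{d-1})^{-1/(d-1)}$, even for complex $m$. The coefficients of $(1-z)^{-1/(d-1)}$ lie in $[0,1]$. This proves the upper bound in Theorem 4, and also $|w|\le1/(1-x)$ for $|\lambda|\le1$.

For the lower bound, let $\phi$ be a real polynomial of degree at most $J+1$ with $\|\phi\|_{L^2[0,1]}=1$. Denote by $g(\lambda,\zeta)$ the value $w(1)$ for $\delta=1/2$ and $m=\zeta\phi$, where $|\zeta|\le1/2$. Put

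$$z=\lambda^{d-1},\qquad\beta=2^{1-d}x\le\tfrac14,\qquad\alpha=\frac d{d-1}\in(1,2).$$

At $\zeta=0$ the solution is $\frac\lambda2(1-\beta sz)^{-1/(d-1)}$. Solving the variational equation gives

$$\partial_\zeta g(\lambda,0)=\lambda(1-\beta z)^{-\alpha}\,\Theta(z),\qquad\Theta(z)=\int_0^1\phi(s)(1-\beta sz)^\alpha ds.\tag{21}$$

We bound $\Theta$ from below uniformly in $\phi$. The constants $\gamma_1,\gamma_2,\gamma_3\in(0,1)$ below depend only on $d$ and $x$.

The coefficients of the $k$th orthonormal Legendre polynomial on $[0,1]$ have absolute sum at most $\sqrt{2k+1}\,6^k$. So those of $\phi=\sum\phi_ks^k$ have absolute sum at most $\gamma_1^{-(J+1)}$. Since $1=\sum_k\phi_k\int_0^1s^k\phi$, some $k\le J+1$ satisfies $|\int_0^1s^k\phi|\ge\gamma_1^{J+1}$.

The $k$th Taylor coefficient of $\Theta$ is $\binom\alpha k(-\beta)^k\int_0^1s^k\phi$. Because $\alpha$ is not an integer, these binomial coefficients are nonzero, and the ratio of consecutive moduli tends to one. This is the step that fails for $d=2$. Cauchy's estimate now gives $\max_{|z|=1}|\Theta|\ge\gamma_2^{J+1}$.

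On the disk $|z|<4$, the function $\Theta$ is holomorphic and $|\Theta|\le4$. The two-constants theorem on this disk slit along $[1/2,1]$ gives an absolute constant $\omega_0>0$ such that

$$\tfrac14\max_{|z|=1}|\Theta|\le\Big(\tfrac14\max_{[1/2,1]}|\Theta|\Big)^{\omega_0}.$$

Hence $\max_{[1/2,1]}|\Theta|\ge\gamma_3^{J+1}$. By Eq. (21), every $\phi$ admits $\lambda_*\in[1/2,1]$ with $|\partial_\zeta g(\lambda_*,0)|\ge\gamma_3^{J+1}/2$.

For $0<\epsilon\le1/4$, Cauchy's estimates in $\zeta$ then give

$$|g(\lambda_*,\epsilon)-g(\lambda_*,-\epsilon)|\ge\epsilon\gamma_3^{J+1}-\frac{22\epsilon^3}{1-x}.$$

Choose $\epsilon^2=(1-x)\gamma_3^{J+1}/44$, which does not depend on $\phi$. The right-hand side is then at least $\gamma^{J+1}$ for some $\gamma=\gamma(d,x)>0$.

Finally, $\phi$ ranges over a sphere of dimension $J+1$. The data of the problem $(\delta,m)=(1/2,\epsilon\phi)$ define a continuous map from this sphere to $\mathbb R^{J+1}$. By the Borsuk–Ulam theorem, some pair $\phi,-\phi$ has equal data.

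Multiplying $(\delta,m)$ by $\lambda_*$ multiplies $\eta_j$ by $\lambda_*^{j+1}$. The two problems $(\lambda_*/2,\pm\lambda_*\epsilon\phi)$ therefore still have equal data. They belong to the class, and their errors differ by at least $\gamma^{J+1}$. Replacing $\gamma$ by $\gamma/2$ proves Theorem 4. ∎
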